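# Revenue Collapse During Exploration in Sponsored Search Auctions with Non-Factorable Click-Through Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the revenue cost of exploration in generalized second-price auctions when advertisers settle into a new symmetric Nash equilibrium. There are $K$ slots, values are at most 1, and click-through rates (CTRs) lie in $[1/\kappa,1]$ for a fixed $\kappa>1$. Exploration randomly rearranges the ranked ads, prices are attached to ranks, and losing bidders pay nothing. For large $K$ we construct auctions in which every policy that explores at most at a small constant rate, and shows the losing ad with probability at least $\kappa^{-K/2+o(K)}$, loses 99% of the revenue in every equilibrium. For a collapse of only the lowest-price equilibrium, the threshold is $\kappa^{-K+o(K)}$. Both exponents are optimal among policies that preserve the order of effective CTRs. With $K+1$ advertisers, estimating equilibrium revenue up to a constant factor and an additive constant takes $\kappa^{K+o(K)}$ impressions in the worst case. When CTRs are factorable or have constant slot ratios, prices fall below their former minimum by at most a polynomial in $K$ times the exploration rate.

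## 1 Introduction

A search engine learns click-through rates by occasionally showing ads in slots that they have not won. This changes what each rank is worth, so the advertisers may change their bids. Wortman, Vorobeychik, Li, and Langford [11] studied this problem for generalized second-price (GSP) auctions without assuming that CTRs factor into an advertiser term and a slot term. Their `k-swap` algorithm exchanges pairs of ads with small probability and continues to charge for clicks. They give conditions under which a symmetric Nash equilibrium survives. They also bound both the gain from deviating and the loss of revenue by quantities linear in the swapping probability.

The revenue bound [11, Theorem 6] assumes that nobody changes his bid, and the loss is left undetermined otherwise [11, Section 9.2]. It is natural to hope that the assumption can be dropped. A policy that changes every payoff only slightly might be expected to leave some equilibrium with nearly the original revenue.

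In this paper, we show that this hope fails by an exponential margin, and we determine the exponent. An exponentially small amount of exploration can set off a cascade of price reductions that removes almost all revenue from every equilibrium. For comparison, consider the simple scheme mentioned in [11] that shows a random slate with probability $r$ and charges nothing for it. That scheme keeps every equilibrium and loses only an $r$ fraction of the revenue. On our examples, charging for exploration is therefore far more costly than giving it away.

The closest earlier result is that of Singh et al. [9], who compare the lowest equilibria of GSP with and without a particular exploration scheme when CTRs are factorable. Jeunen et al. [7] measure the cost of randomized GSP by replaying logged auctions. Cavallo and Wilkens [3] study the equilibria of GSP with general CTRs. Our auctions are also assignment markets with non-quasilinear utilities [4, 8]. In the quasilinear case, Demange, Gale, and Sotomayor [5] show that their approximate ascending auction ends within a linear number of bid increments of the least equilibrium prices. Zhou and Serizawa [12] give examples in which it fails badly without quasilinearity, and Alaei et al. [1] show that ascending auctions may then take arbitrarily long. We know of no earlier determination of how far the equilibrium prices themselves can move in pay-per-click markets. Our results go beyond this work in three ways:

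1. The main lower bound holds for every equilibrium, for every low-rate rearrangement policy that shows the loser often enough, and throughout a neighborhood of CTR matrices whose radius does not depend on $K$.
2. Matching upper bounds identify the exponents. They also settle the exponent of the sample complexity of predicting revenue.
3. The cascade cannot occur in either special case considered in [11], including the non-factorable one.

## 2 Notation and Definitions

There are $K\ge2$ slots and $N>K$ advertisers. Advertiser $i$ has value $v_i\in(0,1]$ per click and CTR $c_i^s$ in slot $s$. Given $\kappa>1$, we call the auction a *$\kappa$-auction* if
$$1\ge c_i^1>\cdots>c_i^K\ge 1/\kappa\qquad\text{for all } i.$$
Multiplying all values or all CTRs by a common constant is only a change of units. Advertisers know their CTRs and are ranked by bid, and rank $s$ pays the next bid, $p_s$, per click. Ranking with fixed weights $w_i$ reduces to this case on replacing $v_i$ by $w_iv_i$ and $c_i^s$ by $c_i^s/w_i$.

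An advertiser's *options* are the ranks $1,\dots,K$, which we also call slots, and losing, which we call option $0$. We set $c_i^0=p_0=0$. As in the incentive analysis of [11], losers pay nothing for any clicks they receive. Our examples have $N=K+1$, where this is exactly what GSP charges.

An *exploration policy* is a fixed random rearrangement of the ranked ads that treats all losers alike. Each advertiser pays the price of his rank, as set by the current bids, wherever he is shown. Let $\pi_{st}$ be the probability that the holder of option $s$ is shown in slot $t$. The *effective CTR* and the payoff of option $s$ are
$$\bar c_i^s=\sum_t\pi_{st}c_i^t\qquad\text{and}\qquad \bar c_i^s(v_i-p_s).$$

The *exposure* of the policy is $\delta=\sum_t\pi_{0t}$. Its *rate* $r$ is the largest of $\delta$ and the numbers $1-\pi_{ss}$ for $1\le s\le K$. Thus $|\bar c_i^s-c_i^s|\le r$ for every option. For example, when $N=K+1$, `k-swap` with all swapping probabilities equal to $r_1$ has exposure $r_1$ and rate at most $2r_1$. A policy is *monotone* if $\bar c_i^1>\cdots>\bar c_i^K>\bar c_i^0$ for all $i$. In particular, not exploring is monotone.

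An advertiser *demands* the options that maximize his payoff. We state the solution concept of [6, 10, 11] in terms of prices.

**Definition 1.** *A* symmetric Nash equilibrium (SNE) *consists of prices $p_1\ge\cdots\ge p_K\ge0$ and an assignment of the slots to distinct advertisers, with all others losing, such that everyone receives an option that he demands. Its revenue is the sum over slots of $\bar c_i^sp_s$, where $i$ occupies $s$.*

We write $R_{\min}$ and $R_{\max}$ for the smallest and largest SNE revenue without exploration.

**Theorem 1** (Demange and Gale [4]). *Consider a market in which each buyer takes at most one item, has a fixed outside payoff, and has payoffs that are continuous, strictly decreasing, and unbounded in both directions as functions of price. There exist nonnegative prices and an assignment in which every buyer receives a demanded option and unsold items have price zero. The set of such price vectors has a least and a greatest element.*

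Under a monotone policy, these equilibria are exactly the SNE. Every slot is sold at a positive price, since a loser would prefer a free slot to losing. Prices are non-increasing, since otherwise some occupant would prefer the cheaper slot above him. We may therefore speak of the *least* and *greatest* SNE prices.

We also use the following counting property, versions of which appear in [4, 5, 8]. Appendix A gives a short proof. Neither it nor Theorem 1 uses the bound $v_i\le1$.

**Lemma 1.** *Fix a monotone policy and a nonempty set $S$ of slots.*

*(a) At the least prices, more than $|S|$ advertisers demand some slot of $S$.*

*(b) At the greatest prices, fewer than $|S|$ advertisers demand only slots of $S$.*

## 3 Revenue Collapse During Exploration

We begin with the main lower bound.

**Theorem 2.** *Fix $1<\beta<\kappa$ and $\eta\in(0,1)$. There is an $r_0>0$ such that for all sufficiently large $K$ and each $d\in\{1,2\}$, there is a $\kappa$-auction with $K$ slots, $K+1$ advertisers, and $R_{\min}\ge1/\eta$ that has the following property. Take any policy with rate at most $r_0$ and exposure at least $\beta^{-K/d}$.*

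*(i) If $d=2$, every SNE under the policy has revenue at most $\eta R_{\min}$.*

*(ii) If $d=1$ and the policy is monotone, every SNE with the least prices has revenue at most $\eta R_{\min}$.*

*The same holds for every $\kappa$-auction obtained by changing each CTR by at most $r_0$. In the unchanged auction, every policy with rate at most $r_0/(3K)$ is monotone, and so has an SNE.*

The policy may be designed with full knowledge of the values and CTRs. In case (i), a policy of rate at most $r_0$ that keeps more than an $\eta$ fraction of the revenue, in even one equilibrium, must show the losing ad less than once per $\beta^{K/2}$ impressions. The theorem applies in particular to `k-swap` with all swapping probabilities equal to $\beta^{-K/d}$.

To control all equilibria at once, we examine demand at two test price vectors, a high one $H$ and a low one $L$. Neither needs to be an equilibrium.

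**Lemma 2.** *Let $N=K+1$, and let the effective CTRs of all slots be positive.*

*(a) Suppose that at $H$ every advertiser can be given a slot that he demands, so that all slots are used and slot $z$ is used twice. Then $p_z\ge H_z$ in every SNE.*

*(b) Suppose that at $L$ two advertisers demand option $0$. Suppose the others can be given distinct slots other than $z$, each a best slot for its recipient. Then $p_z\le L_z$ in every SNE.*

*(c) Suppose that the policy is monotone and that at $L$ one advertiser demands option $0$. Suppose the others can be given distinct slots, each a best slot for its recipient. Then the least prices are at most $L$.*

*Proof.* For (a), let $S=\{s:p_s<H_s\}$. An advertiser who was given a slot of $S$ strictly prefers it at $p$ to every option outside $S$, so he occupies a slot of $S$. If $z\in S$, there are $|S|+1$ such advertisers, which is impossible.

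For (b) and (c), let $S=\{s:p_s>L_s\}$. Consider an advertiser who demands option $0$ at $L$ or was given a slot outside $S$. At $p$ he strictly prefers that option to every slot of $S$. In (b), if $z\in S$, only $|S|-1$ advertisers remain to fill $S$. In (c), only $|S|$ advertisers remain to demand slots of $S$, so $S$ is empty by Lemma 1(a). □

We call $x_s=H_s-L_s$ the *discount* on slot $s$. The construction is built from chains of advertisers, each of whom wants one slot at $L$ and the next slot of the chain at $H$. With non-factorable CTRs, discounts can grow along such a chain.

*Example 1.* Take four slots with
$$H=(44,36,22,18),\qquad L=(40,24,20,12),\qquad x=(4,12,2,6).$$
We use unnormalized values and allow equal CTRs for the moment.

An advertiser with value 23 and CTRs $(1,1,1,1/4)$ wants slot 3 at $L$, since $3>11/4$. He wants slot 4 at $H$, since $5/4>1$. A discount of 2 thus draws him away from a slot discounted by 6.

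An advertiser with value 200 and CTRs $(1,.855,.855,.855)$ wants slot 4 at $L$, since $160.74>160$. He wants slot 1 at $H$, since $156>155.61$.

Along the chain $3\to4\to1$ the discounts are $2,6,4$. The first advertiser amplifies the discount while moving down the page, and the second carries most of it back up. Slots 1 and 2 are slots 3 and 4 with all prices doubled, so the pattern can be repeated. □

The proof of Theorem 2, in Appendix B, has three ingredients. First, long runs down the page make the discount grow by a factor of almost $\kappa$ per slot. Second, each chain starts with an advertiser whose surplus is exponentially small, so that a tiny exposure makes him prefer losing. Third, the chains end in a block of slots that carries most of the revenue. Lemma 2(b) needs two chains and Lemma 2(c) needs only one, which accounts for the two exponents.

## 4 Bounds on Revenue Loss When Bids Adjust

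We now show that the construction cannot be improved. Let $\Gamma=2\kappa^2/(\kappa-1)$.

**Theorem 3.** *Let $p$ be the least prices of a $\kappa$-auction without exploration, and let $p'$ be SNE prices under a policy of rate $r<1$. Then*
$$p_s-p'_s\le\Gamma\kappa^{K}r\qquad\text{for all } s.$$
*If the policy is monotone and $p'$ is the greatest price vector, then*
$$p_s-p'_s\le\Gamma\kappa^{K/2}r\qquad\text{for all } s.$$
*The same bounds hold if $p'$ instead comes from a second $\kappa$-auction without exploration, in which either the CTRs or the values have changed by at most $r$. If only the values change, they need not be bounded by 1.*

*Proof.* In every case, each payoff at the prices $p'$ differs by at most $r$ between the two markets. For changes in CTRs this holds because values and SNE prices lie in $[0,1]$. We may assume $r>0$.

Put $x=p-p'$ and $X=\max_sx_s$. For $0<\theta<X$, let $S_\theta=\{s:x_s>\theta\}$. Say that advertiser $i$ *crosses* $\theta$ if he demands some $s\in S_\theta$ at $p$ in the first market, and some option $t\notin S_\theta$ at $p'$ in the second.

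By Lemma 1(a), more than $|S_\theta|$ advertisers meet the first condition. Only $|S_\theta|$ advertisers occupy $S_\theta$ at $p'$, so at least one advertiser crosses $\theta$. If $p'$ is greatest, Lemma 1(b) shows that at least two do. Let $d$ be 1 or 2 accordingly.

Let $G_i$ be the equilibrium payoff of $i$ in the second market minus his equilibrium payoff in the first. Suppose $i$ crosses $\theta$. He can choose $s$ in the second market and could have chosen $t$ in the first, so
$$c_i^sx_s-r\;\le\;G_i\;\le\;c_i^tx_t+r.\tag{1}$$
Hence $\theta$ lies in the interval $I_i=[\,G_i-r,\ \kappa(G_i+r)\,)$. A loser in the second market has $G_i\le r$, so he crosses no $\theta\ge2\kappa r$. If $X\le2\kappa r$ we are done. Otherwise, the intervals of the $K$ winners cover $[2\kappa r,X)$ at least $d$ times.

Let $\sigma=2\kappa r/(\kappa-1)$. Translating $I_i$ by $\sigma$ gives an interval of the form $[y,\kappa y)$, which is empty if $y\le0$. So $I_i$ has mass at most $\ln\kappa$ under the measure $d\theta/(\theta+\sigma)$. Since $2\kappa r+\sigma=\kappa\sigma$, we obtain
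$$d\,\ln\frac{X+\sigma}{\kappa\sigma}\le K\ln\kappa .$$
Thus $X\le\kappa^{1+K/d}\sigma=\Gamma\kappa^{K/d}r$. □

Revenue depends on the assignment as well as the prices, and reassigning slots at fixed prices can change it by a factor of up to $\kappa$. We therefore measure a collapse by a fraction below $1/\kappa$.

**Corollary 1.** *Fix $\kappa>1$ and $0<\eta<1/\kappa$. Consider all $\kappa$-auctions with $K$ slots and $R_{\min}\ge1$, and all monotone policies. The infimum of the rates at which every SNE can have revenue at most $\eta R_{\min}$ is $\kappa^{-K/2+o(K)}$. The infimum of the rates at which some SNE can have such revenue is $\kappa^{-K+o(K)}$.*

*Proof.* Theorem 2, applied to `k-swap` with $\beta$ arbitrarily close to $\kappa$, bounds both infima from above. Conversely, $R_{\min}\le\sum_sp_s$. For $r<1/\kappa$, Theorem 3 therefore gives revenue at least
$$(1/\kappa-r)\big(R_{\min}-K\Gamma\kappa^{K/d}r\big)$$
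in every SNE if $d=1$, and in some SNE if $d=2$. This exceeds $\eta R_{\min}$ whenever $K\kappa^{K/d}r$ is below a positive constant depending only on $\kappa$ and $\eta$. □

## 5 Learning Bounds

An error in the CTRs can start the same cascade, with no exploration and no free clicks.

**Theorem 4.** *Fix $1<\beta<\kappa$ and $\eta\in(0,1)$. For all sufficiently large $K$ there are two $\kappa$-auctions $\mathcal A$ and $\mathcal A'$ with $K$ slots, $K+1$ advertisers, and the same values. Their CTRs differ for only two advertisers and by at most $\beta^{-K/2}$, yet*
$$R_{\min}(\mathcal A)\ge1/\eta\qquad\text{and}\qquad R_{\max}(\mathcal A')\le\eta R_{\min}(\mathcal A).$$

The proof is in Appendix C. By [11, Theorem 4], estimates accurate to $\epsilon$ limit the gain from deviating to $O(\epsilon)$. Predicting the equilibrium itself is much harder.

To make this precise, suppose that ad $i$ in slot $s$ is clicked with probability $c_i^s/2$, independently across displays. The factor $1/2$ keeps these probabilities away from 1. A learner knows the values and chooses slates adaptively, with no incentive constraints. For a constant $F\ge\kappa$, call an estimate $R$ *acceptable* if
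$$R_{\min}/F-1\le R\le FR_{\max}+1.$$

**Theorem 5.** *Fix $\kappa>1$ and $F\ge\kappa$, and let $N=K+1$. The number of impressions needed to output an acceptable estimate with probability at least $2/3$ in every $\kappa$-auction is $\kappa^{K+o(K)}$.*

*Proof.* Apply Theorem 4 with $\eta=1/(5F^2)$. No estimate is acceptable for both auctions, so the learner must distinguish them. For click probabilities $q,q'\in[1/(2\kappa),1/2]$, the Kullback–Leibler divergence is at most $4\kappa(q-q')^2$. Each impression therefore contributes at most $2\kappa\beta^{-K}$. Pinsker's inequality requires a total of at least $2/9$, so the learner needs at least $\beta^K/(9\kappa)$ impressions. This holds for every $\beta<\kappa$ once $K$ is large.

For the upper bound, rotate the ads cyclically through the slots, and let $\epsilon=\kappa^{-K/2}/(2K\Gamma)$. By Hoeffding's inequality, $O(N\epsilon^{-2}\log N)$ impressions determine all CTRs to within $\epsilon$ with probability $2/3$. Output the supremum $R$ of the sum of the least prices, taken over all $\kappa$-auctions consistent with the values and these estimates. The true auction is among them, so $R\ge R_{\min}$. By the second bound of Theorem 3, $R$ exceeds the sum of the true greatest prices by at most 1. Hence $R\le\kappa R_{\max}+1$. □

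## 6 Special Cases

We now turn to the two structured models of [11, Section 8]. In both, the assumption that bids stay fixed can be removed at polynomial cost. Throughout this section, $p$ is the least price vector of a $\kappa$-auction without exploration, and $p'$ is any SNE price vector under any policy of rate $r<1$. As in Corollary 1, a bound $p_s-p'_s\le E$ gives revenue at least $(1/\kappa-r)(R_{\min}-KE)$ when $r<1/\kappa$.

### 6.1 Factorable Click-Through Rates

This case is essentially quasilinear. The bound below is in the spirit of [5, 9], and we include it for comparison.

**Theorem 6.** *If $c_i^s=e_ic_s$ for all $i$ and $s$, then $p_s-p'_s\le2\kappa^2(K+1)r$ for all $s$.*

*Proof.* Normalize $c_1=1$, so that $e_i,c_s\ge1/\kappa$. Repeat the proof of Theorem 3 with $S_\theta=\{s:c_sx_s>\theta\}$. By (1), an advertiser who crosses $\theta$ satisfies $e_i\theta-r<G_i\le e_i\theta+r$. Each winner thus crosses only an interval of length at most $2\kappa r$, and losers cross only $\theta<2\kappa r$. Hence $c_sx_s\le2\kappa(K+1)r$. □

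### 6.2 Click-Through Rates with Constant Slot Ratios

Here each advertiser's CTRs decay geometrically at his own rate. Individual advertisers can still amplify discounts, but the amplification cannot accumulate.

**Theorem 7.** *If $c_i^s=e_i\gamma_i^{s-1}$ for all $i$ and $s$, then $p_s-p'_s\le8\kappa^4K^3r$ for all $s$.*

The reason is geometric. An advertiser with slow decay cannot demand a slot lying strictly between two slots demanded by an advertiser with faster decay. This forces the gains along a chain to cancel. Exploration destroys the geometric form of the CTRs, so the proof in Appendix D first converts it into a change of values.

## 7 Conclusion

With general CTRs, a policy that barely changes any payoff can remove almost all revenue from every symmetric Nash equilibrium. We determined the exponent of the rate at which this becomes possible, and showed that factorable CTRs and constant slot ratios both rule it out.

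The lower bounds are asymptotic worst-case statements. Their constants are large, and although Theorem 2 is robust to changes in CTRs, it uses values that cluster exponentially close together. We have not treated Nash equilibria that are not symmetric, policies that react to bids or clicks, or the speed at which bidding dynamics would follow the cascade. It would also be useful to know which other low-dimensional CTR models behave as well as those of Section 6.

# Appendix

## A Proof of Lemma 1

We use a perturbation argument in the style of Alkan and Gale [2]. Fix an SNE at the prices in question, and let $T$ be the set of occupants of $S$. Join $i\in T$ to $s\in S$ if $i$ demands $s$. This graph has a perfect matching.

For (a), suppose that nobody outside $T$ demands a slot of $S$. Choose a perfect matching $\nu$ that maximizes $\sum_i\ln\bar c_i^{\nu(i)}$. Exponentiating the dual variables of this assignment problem gives numbers $y_s>0$ with
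$$\bar c_i^{\nu(i)}y_{\nu(i)}\ge\bar c_i^sy_s\qquad\text{for every edge }(i,s).$$
Lower each price in $S$ by $\epsilon y_s$. For small $\epsilon>0$, prices stay positive, each $i\in T$ demands $\nu(i)$, and everyone else still demands his old option. This contradicts minimality.

For (b), an advertiser who demands only slots of $S$ must belong to $T$. Suppose that all members of $T$ demand only slots of $S$. Choose $\nu$ to minimize the same sum, which reverses the displayed inequality, and raise each price in $S$ by $\epsilon y_s$. For small $\epsilon$ we again obtain an equilibrium, contradicting maximality. □

## B Proof of Theorem 2

Since $\beta$ may be increased toward $\kappa$, it suffices to prove the theorem with exposure threshold $O(K\beta^{-K/d})$. Fix constants
$$\beta<g<\kappa_0<\kappa_1<\kappa,\qquad \lambda=\frac{\kappa_0}{\kappa_0-1},$$
and note that $\lambda-1=\lambda/\kappa_0$. We normalize the values only at the end.

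### Advertisers Who Link Two Slots

**Lemma 3.** *Let $H$ and $L$ be positive vectors with $H_s\ge(1+\gamma)H_{s+1}$ and $L_s\ge(1+\gamma)L_{s+1}$ for all $s$, where $\gamma>0$. Let $a$ and $a'$ be slots with positive discounts, and put $V=\lambda\max(H_a,H_{a'})$. Suppose that either $a=a'$ or*
$$\frac{x_{a'}}{x_a}<\frac{V-H_{a'}}{V-H_a}.\tag{2}$$
*Then there are non-increasing CTRs in $[1/\kappa_1,1]$ for which an advertiser with value $V$ demands $a$ at $L$ and $a'$ at $H$. In both cases his payoff is positive and exceeds that of every other slot by at least $\mu V$. Here $\mu>0$ depends only on $\kappa_0$, $\kappa_1$, $\gamma$, and the ratios among $H_a,L_a,H_{a'},L_{a'}$.*

*Proof.* Let $s=\min(a,a')$ and $t=\max(a,a')$, and let $P$ stand for either $H$ or $L$. Then $V-P_s\ge V/\kappa_0$. If $s<t$, define
$$y_P=\frac{V-P_s}{V-P_t}\in(1/\kappa_0,1),\qquad y=\frac{y_H+y_L}{2}.$$
Give the advertiser CTR 1 in slots $1,\dots,s$, CTR $y$ in slots $s+1,\dots,t$, and CTR $1/\kappa_1$ below $t$.

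Slots above $s$ are worse than $s$ by at least $\gamma P_s$. Slots strictly between $s$ and $t$ are worse than $t$ by at least $\gamma P_t/\kappa_0$. Slots below $t$ are worse than $s$ by at least $V(1/\kappa_0-1/\kappa_1)$. This settles the case $s=t$.

If $s<t$, the advertiser strictly prefers $s$ to $t$ at $P$ exactly when $y<y_P$. Moreover,
$$\frac{y_L}{y_H}=\frac{1+x_s/(V-H_s)}{1+x_t/(V-H_t)}.$$
By (2), we have $y_H<y<y_L$ if $a=s$, and $y_L<y<y_H$ if $a=t$. In either case he chooses $a$ at $L$ and $a'$ at $H$. The payoffs of $s$ and $t$ differ by at least $|y_H-y_L|\,V/(2\kappa_0)$. Dividing the four margins by $V$ gives $\mu$. □

We call this advertiser the *link* $a\to a'$, or the *resident* of $a$ if $a=a'$.

Choose an integer $m\ge2$ with $g^{m-1}\ge\kappa_0\beta^m$. Then choose a positive integer $T\equiv1\pmod m$ so large that $B=\beta^T$ satisfies $\kappa_0(1-1/B)\ge g$. Condition (2) follows from either of the following:

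- **(Down)** $H_{a'}\le H_a/B$ and $x_{a'}\le gx_a$. Here the right side of (2) is at least $(\lambda-1/B)/(\lambda-1)>\kappa_0(1-1/B)\ge g$.
- **(Any)** $x_{a'}\le x_a/\kappa_0$. The right side of (2) always exceeds $1/\kappa_0$.

### The Slots

Set $\xi=(1-\beta^{-1/4})(gB)^{-(m-1)}$ and $A=3\kappa/\eta$. Choose an integer $J\ge1$ and then a number $D$ such that
$$\beta^{-1/2}\xi g^J/\kappa_0\ge3A,\qquad \beta^{-1/2}D\ge3AB,\qquad (1-\beta^{-1/4})D\ge\xi g^J .$$
The integers $n$ and $M\ge2$ will be chosen later. We specify each slot by its high price and its discount.

The first *chain* visits the following slots in order.

- *Blocks.* For $k=n-1,\dots,0$, and within each block for $j=0,\dots,m-1$, a slot with
$$H=\beta^{-mk}B^{-j},\qquad x=\xi\beta^{-mk}g^j.$$
- *Top slots.* For $j=0,\dots,J-1$, a slot with
$$H=DB^{J-1-j},\qquad x=\xi g^j/\kappa_0.$$

If $d=2$, the second chain is a copy of the first with every $H$ and $x$ multiplied by $\beta^{-1/2}$.

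Finally, there are $M$ *revenue slots* $z_1,\dots,z_M$. Their low prices decrease geometrically from 3 to 2, and their high prices are $H=AL$. If $d=1$, the chain continues to $z_M$ and stops. If $d=2$, one chain continues to $z_1$ and the other to $z_M$.

Number all slots in decreasing order of $H$. The integers $mk+jT$ are distinct because $T\equiv1\pmod m$. So the high prices of the block slots are distinct powers of $\beta^{1/2}$, all at most 1. Those of the top slots are $D$ times distinct powers of $\beta^{1/2}$, all at least $3AB$. Every block or top slot has $\beta^{-1/4}H\le L<H$.

The page therefore consists of the top slots, then the revenue slots, then the block slots. Both $H$ and $L$ satisfy the hypothesis of Lemma 3 with
$$1+\gamma=\min\{\beta^{1/4},(3/2)^{1/(M-1)}\}.$$

Every step of a chain satisfies (2):

- Steps inside a block, steps between top slots, and the last step into a revenue slot satisfy (Down).
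- Steps from one block to the next satisfy (Any), by the choice of $m$.
- The step from block 0 to the first top slot satisfies (Any).

### The Advertisers

Create a link for every step of every chain. Create a resident, called a *root*, for the first slot of each chain. Create a resident for every revenue slot, except for $z_1$ when $d=2$. There are then $K=d(nm+J)+M$ slots and $K+1$ advertisers.

Let $h=1/K$. Add $h$ to every value, and use the test prices $H+h$ and $L+h$. This changes no payoff from any slot.

The high prices of the block slots have a bounded sum. So there is a constant $C\ge1$, independent of $n$ and $M$, that exceeds
$$4+2J(3\lambda A+1)+(\text{the sum of the values of all roots and links}).$$
Each resident of a revenue slot has value at most $3\lambda A+1$, so all values are at most $C$. Let $M_0=\lceil C\rceil$. Every large $K$ is obtained for some $n$ and some $M$ with $M_0\le M<M_0+dm$. For this choice, $nm=K/d-O(1)$.

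Different blocks are scaled copies of one another, and $M$ takes finitely many values. Only finitely many sets of ratios therefore occur in Lemma 3, and one $\mu>0$ serves for all advertisers and all $K$. Put
$$r_0=\min\{\mu/9,\ 1/\kappa_1-1/\kappa,\ 1/(4\kappa)\}.$$

Suppose that the CTRs of an advertiser with value $h+V$ change by at most $4r_0$. They remain positive. Negative payoffs at the test prices remain negative, and the other payoffs from slots change by at most $4r_0V$. Since $8r_0<\mu$, his best slots at the two test price vectors do not change.

Now subtract $r_0s/K$ from every CTR in slot $s$. The CTRs become strictly decreasing, with gaps at least $r_0/K$, and they stay in $[1/\kappa,1]$. Every policy of rate at most $r_0/(3K)$ is then monotone. This adjustment, the change of CTRs allowed in the theorem, and exploration at rate at most $r_0$ together move each CTR by at most $3r_0$. So all best slots remain as designed.

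### Revenue Before and During Exploration

Consider the prices $H+h$ without exploration. Each link $a\to a'$ demands $a'$, and each resident demands his own slot. Every slot is used, and $z_M$ is used twice. By Lemma 2(a), every SNE has $p_{z_M}\ge2A$. All revenue slots then cost at least $2A$, so
$$R_{\min}\ge2AM/\kappa=6M/\eta .$$

Next consider the prices $L+h$ under a policy with exposure
$$\delta\ge2\kappa\lambda K\beta^{-m(n-1)}=O(K\beta^{-K/d}).$$
A root earns at most $V\le\lambda\beta^{-m(n-1)}$ from any slot. By losing he earns at least $\delta h/\kappa\ge2V$. So the roots demand option $0$. The best slot of each link $a\to a'$ is $a$, and that of each remaining resident is his own.

These best slots are distinct. If $d=2$, they include every slot except $z_1$, and Lemma 2(b) gives $p_{z_1}\le3+h\le4$ in every SNE. If $d=1$ and the policy is monotone, Lemma 2(c) gives the same bound at the least prices.

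No winner pays more than his value per click. At most $2J$ residents occupy slots above $z_1$, and every other resident of a revenue slot pays at most 4. The revenue is therefore at most
$$C+4M\le5M\le\eta R_{\min}.$$
Dividing all values and prices by $C$ gives a $\kappa$-auction with $R_{\min}\ge1/\eta$. □

*Remark.* Part (i) also holds for outcomes in which each advertiser receives only a $1-r_0$ fraction of his best payoff. Such an outcome becomes an exact SNE once the effective CTRs of each advertiser's other options are multiplied by $1-r_0$. The proof leaves room for this fourth change of size $r_0$, and for the corresponding reduction in the roots' payoff from losing. Parts (a) and (b) of Lemma 2 hold for arbitrary positive effective CTRs.

## C Proof of Theorem 4

It again suffices to obtain a difference of $O(\beta^{-K/2})$. Start from the construction of Appendix B with $d=2$, $h=0$, and $K-2$ slots, before the CTRs are made strictly decreasing. Delete the two roots. Add two slots at the bottom of the page with
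$$H_{K-1}=2\tau,\quad H_K=\tau,\quad L_{K-1}=4\lambda\tau,\quad L_K=3\lambda\tau,$$
where $\tau>0$ is so small that $4\lambda\tau$ is below all the other low prices. The existing advertisers have CTR $1/\kappa_1$ in the new slots, and their choices at $H$ and $L$ are unchanged.

For each new slot $s$, add an *entrant* with value $\lambda H_s$. His CTR is 1 in slots $1,\dots,s$ and $1/\kappa_1$ below. At $H$ he demands only $s$. At $L$ every price exceeds his value, so he demands only option $0$.

Let $\epsilon=\beta^{-m(n-1)}=O(\beta^{-K/2})$. Add two *triggers* with value 1. A trigger *aimed at* $s$ has CTR 1 in slots $1,\dots,s$ and $1-2\epsilon$ below. At any positive, strictly decreasing prices $P$ with $P_s\le\epsilon$, he demands only $s$.

In $\mathcal A$, aim the triggers at the first slots of the two chains. In $\mathcal A'$, aim them at slots $K-1$ and $K$. Both auctions have $K+1$ advertisers, and they differ only in the triggers' CTRs, by at most $2\epsilon$. All the preferences described are strict. For large $K$, we may therefore subtract the same tiny multiple of $s$ from every CTR in slot $s$, making the CTRs strictly decreasing and keeping them in $[1/\kappa,1]$.

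In $\mathcal A$ at $H$, the triggers take the places of the roots and the entrants take the new slots. Lemma 2(a) applies to $z_M$ and gives $R_{\min}(\mathcal A)\ge6M/\eta$.

In $\mathcal A'$ at $L$, the entrants demand option $0$ and the triggers take the new slots. Lemma 2(b) applies to $z_1$. The four new advertisers have total value at most 4, which $C$ allows for, so $R_{\max}(\mathcal A')\le5M$. Dividing by $C$ completes the proof. □

## D Proof of Theorem 7

Write $\omega_i=-\ln\gamma_i$, so that $0<\omega_i\le(\ln\kappa)/(K-1)$.

### The Gain Along a Path

**Lemma 4.** *Fix any values and prices, with no exploration. Let $s_0,\dots,s_\ell$ be distinct slots. Suppose that for each $k$, advertiser $i_k$ demands both $s_{k-1}$ and $s_k$ and has positive payoff. Put $\rho_k=\exp(\omega_{i_k}(s_k-s_{k-1}))$. Then $\prod_k\rho_k\le\kappa^2$.*

*Proof.* For an advertiser $i$ with maximum payoff $U_i>0$, let
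$$f_i(s)=v_i-U_i/c_i^s=v_i-A_ie^{\omega_is},\qquad A_i>0.$$
Then $f_i(s)\le p_s$ for every slot, with equality exactly at the slots he demands.

Suppose $\omega_i>\omega_j$. As a function of real $s$, the derivative of $f_i-f_j$ is positive up to one point and negative after it. So at any $z\in(a,b)$, the function $f_i-f_j$ strictly exceeds the smaller of its values at $a$ and $b$. If $i$ demands $a$ and $b$, those values are nonnegative. If $j$ demands $z$, the value at $z$ is nonpositive. Hence $j$ demands no slot strictly between two slots demanded by $i$.

Fix $\theta\ge0$. Call step $k$ *steep* if $\omega_{i_k}>\theta$, and mark both endpoints of every other step. We claim that
$$\sum_{k\text{ steep}}(s_k-s_{k-1})\le2(K-1).$$
If all steps are steep, the sum telescopes and the claim holds. Otherwise, the marked slots cut $[1,K]$ into closed cells. No steep step jumps over a marked slot. Since the $s_k$ are distinct, a maximal run of steep steps has no marked slot among its intermediate slots. Each run therefore stays in one cell and contributes at most the length of that cell. Each run also starts or ends at a marked endpoint of its cell, and different runs share no slot. So a cell contains at most two runs, which proves the claim.

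Integrating the claim over $0\le\theta\le(\ln\kappa)/(K-1)$ gives $\sum_k\ln\rho_k\le2\ln\kappa$. □

### Replacing Exploration by a Change of Values

Let $\Delta=2\kappa r$, and define
$$\varphi(s)=\Delta(K+1-s)^2,\qquad q_s=p'_s+\varphi(s).$$
Fix an SNE assignment at $p'$. For its losers put $\alpha_i=0$. For the winner $i$ of slot $z$ put
$$\alpha_i=\varphi(z)+|\varphi'(z)|/\omega_i .$$

**Lemma 5.** *The same assignment, with prices $q$, is an SNE without exploration for the values $v_i+\alpha_i$.*

*Proof.* Without exploration, each advertiser's assigned option is within $2r$ of optimal at $p'$. A loser therefore has $v_i\le p'_s+\Delta\le q_s$ for all $s$, and so demands option $0$.

The winner $i$ of slot $z$ has $v_i\ge p'_z$, so $v_i+\alpha_i\ge q_z$. His near-optimality says that
$$f(s):=v_i-(v_i-p'_z)e^{\omega_i(s-z)}\le p'_s+\Delta\qquad\text{for all } s.$$
With the new value and prices, he is indifferent between $z$ and $s$ when the price of $s$ is
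$$\begin{aligned}
v_i+\alpha_i-(v_i+\alpha_i-q_z)e^{\omega_i(s-z)}
&=f(s)+\varphi(z)+\frac{|\varphi'(z)|}{\omega_i}\big(1-e^{\omega_i(s-z)}\big)\\
&\le f(s)+\varphi(z)+\varphi'(z)(s-z)\\
&=f(s)+\varphi(s)-\Delta(s-z)^2 .
\end{aligned}$$
For $s\ne z$ this is at most $q_s$, so he demands $z$. □

### Following the Least Prices

For $t\in[0,1]$, let $p(t)$ be the least prices without exploration for the values $v_i(t)=v_i+t\alpha_i$. Then $p(0)=p$, and $p(1)\le q$ by Lemma 5. Theorem 3, applied in both directions, shows that $p(t)$ is continuous. Let $w(t)$ be the $(K+1)$st largest value. It is continuous, piecewise linear, and non-decreasing.

Fix $t$ and an SNE at $p(t)$. Every slot $s$ is the end of a path $s_0,\dots,s_\ell$ of distinct slots in which a loser demands $s_0$ and the occupant $i_k$ of $s_{k-1}$ demands $s_k$. Otherwise, the unreachable slots would be demanded only by their own occupants, contrary to Lemma 1(a).

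A slot demanded by a loser has price equal to his value. Winners have values at least $p_K(t)$ and losers have values at most $p_K(t)$, so this price is $p_K(t)=w(t)$. Shorten the path so that it starts at its last slot of price $w(t)$. Each remaining $i_k$ then demands a slot that costs more than slot $K$. His payoff must be positive, so Lemma 4 applies to every subpath.

The indifference of $i_k$ gives
$$p_{s_k}(t)=\rho_k\,p_{s_{k-1}}(t)+(1-\rho_k)\,v_{i_k}(t).$$
Unrolling this recurrence yields
$$p_s(t)=G\,w(t)+E_0+E_1t,\qquad G>0,\qquad |E_1|\le\kappa^2\sum_k|1-\rho_k|\,\alpha_{i_k},$$
where $(G,E_0,E_1)$ depends only on the path and its advertisers. We have $|1-\rho_k|\le\kappa\min\{1,K\omega_{i_k}\}$, while $\varphi\le\Delta K^2$ and $|\varphi'|\le2\Delta K$ on the slots. Each term of the sum is thus at most $3\kappa K^2\Delta$, and $|E_1|\le3\kappa^3K^3\Delta$.

There are finitely many paths. So the continuous function $p_s(t)$ agrees at every point with one of finitely many continuous piecewise linear functions, each with slopes at least $-3\kappa^3K^3\Delta$. It is therefore piecewise linear with the same bound on its slopes. We conclude that
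$$p_s\le p_s(1)+3\kappa^3K^3\Delta\le p'_s+K^2\Delta+3\kappa^3K^3\Delta\le p'_s+8\kappa^4K^3r.\qquad\square$$
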